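# Number Fields for Polyhedra with Small Condition Numbers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Vavasis and Ye bounded the Stewart–Todd condition number $\bar\chi(A)$ in terms of the bit size of a rational matrix $A$. We ask for a converse: if $A$ is real and $\bar\chi(A)$ is small, can the polyhedron defined by $A$ be given simple data without changing its face structure? We show that any real number field can be forced by a three-row matrix whose condition number is polynomial in the bit size of a defining polynomial. On the other hand, suppose $A$ is irreducible (not a direct sum after row operations) and $\bar\chi(A)\le K$ in the 2-norm, with $K\ge2$. Then a number field of degree $\exp(O(K^2\log^3K))$ always suffices, and a tableau of $A$ has only $O(K^2\log K)$ algebraically independent entries. The exponent 2 is best possible in both bounds.

**Key words:** polyhedron, condition number, real number data, algebraic degree.

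## 1 Introduction

Let $A$ be a real $m\times n$ matrix of rank $m$, with columns $\mathbf a_j$, and let

$$\mathcal P(A)=\{\mathbf x:\ A\mathbf x=\mathbf 0,\ \textstyle\sum_j x_j=1,\ \mathbf x\ge\mathbf 0\}.$$

Vavasis and Ye [18] showed that $O(\sqrt n(\log\bar\chi(A)+\log n))$ interior point iterations decide whether $\mathcal P(A)$ is empty. Here $\bar\chi(A)$ is the condition number of Stewart [15] and Todd [16]. We use the 2-norm throughout. Call a set $B$ of $m$ independent columns a *basis*, and call $A_B^{-1}A$ its *tableau*. Then, by [17],

$$\bar\chi(A)=\max_B\|A_B^{-1}A\|. \tag{1}$$

It is also shown in [18] that $\bar\chi(A)\le2^{O(L)}$ when $A$ is rational with bit size $L$. This leaves open whether well-conditioned real data describe any polyhedra that short rational data do not.

The faces of $\mathcal P(A)$ correspond to the supports of its points. Say that $A'$ is a *model* of $A$ if the same supports occur in $\mathcal P(A')$ and in $\mathcal P(A)$. Our question is:

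$$(Q)\qquad\text{If }\bar\chi(A)\le K,\text{ how simple a model must }A\text{ have?}$$

Call $A$ *irreducible* if $n\ge2$ and, however the columns are split into two nonempty sets, the two spans share a nonzero vector. In the language of [14], the matroid of $A$ is connected. Let $\deg(A)$ be the least degree of a real number field containing the entries of a model of $A$, and let

$$d(K)=\sup\{\deg(A):\ A\text{ irreducible},\ \bar\chi(A)\le K\}.$$

In Section 2 we show that polynomially conditioned matrices can force any real number field, and can force rational models to have exponentially many bits. In Sections 3–5 we prove that, for large $K$,

$$\frac{K^2}{(\log K)^{O(1)}}\ \le\ \log d(K)\ \le\ O(K^2\log^3K). \tag{2}$$

Polytopes with no rational model go back to Perles, and Mnëv [13] showed that all real algebraic numbers are needed; see [20]. Exponential bit size appears in [8]. These constructions do not control $\bar\chi$. The variables in such constructions can be confined to short intervals [2], but this does not prevent the near-dependencies that $\bar\chi$ measures.

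In the other direction, the number of nonparallel columns has been bounded in terms of the rank and the condition number [6]. A theorem of Lemos and Oxley [11] implies $n=O(K^4)$ for irreducible $A$. Together with general bounds from real algebraic geometry [3], this gives $\log d(K)\le K^{8+o(1)}$. We know of no earlier work on (Q) itself.

## 2 A well-conditioned matrix for a system of equations

Call two matrices *equivalent* if they have the same linearly dependent sets of columns. The following form of Lawrence's construction (see [20]) lets us work with equivalence instead of faces.

**Lemma 1** *Let $A$ be irreducible. Then $(A,-A)$ is irreducible and $\bar\chi(A,-A)=\sqrt2\,\bar\chi(A)$. If $(A^+,A^-)$ is a model of $(A,-A)$, then $A^+$ is equivalent to $A$.*

PROOF. The first two claims follow from the definition and from (1). Label the columns $j^+,j^-$. The pair $\{j^+,j^-\}$ is a support and neither singleton is, so $\mathbf a_j^-$ is a negative multiple of $\mathbf a_j^+$. Hence a set $Z$ of columns of $A^+$ is dependent if and only if some support uses only labels $j^\pm$ with $j\in Z$ and contains no pair $\{j^+,j^-\}$. The same criterion holds for $A$. ∎

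We encode arithmetic by von Staudt's classical construction. Used directly, it produces nearly dependent columns whenever the encoded numbers nearly satisfy an unintended relation. To prevent this, we hide the numbers behind random additive shares. That idea comes from the private circuits of Ishai, Sahai and Wagner [10].

**Theorem 1** *Let $\mathcal S$ be a system of $N$ equations of the forms $x_i=1$, $x_i+x_j=x_k$ and $x_ix_j=x_k$. Suppose it has a real solution $\xi$ with all $|\xi_i|\le1$. Then there is an irreducible matrix $A$ over $\mathbb Q(\xi)$, with three rows and $O(N)$ columns, such that*

1. *$\bar\chi(A)=O(N^{13})$;*
2. *if $A'$ is equivalent to $A$ and has entries in a field $F\subseteq\mathbb R$, then $\mathcal S$ has a solution in $F$. If the entries of $A'$ are rationals with at most $L$ bits each, the coordinates of this solution have $O(L)$ bits.*

PROOF. Write each $\xi_i$ as a sum of seven *shares* $r_{i1}+\dots+r_{i7}$, the first six being independent and uniform in $[0,1]$. Substitute these sums into an equation of $\mathcal S$ and multiply out, without collecting terms. The equation becomes

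$$u_1+\dots+u_q=0,\qquad 8\le q\le56,$$

where each $u_a$ is, up to sign, a product of at most two shares. Attach to this equation a skew-symmetric $q\times q$ matrix $\Phi$ with row sums $u_1,\dots,u_q$. The entries $\Phi_{ab}$ with $a<b<q$ are independent and uniform in $[0,1]$, and they determine the others.

Let $\Omega$ consist of $0$, $1$, the shares, the terms $u_a$, the entries and partial row sums of the matrices $\Phi$, and the negatives of all these. It has $O(N)$ elements, each of size $O(1)$. The columns of $A$ are $\mathbf c=(1,0,0)^T$ and, for each $w\in\Omega$,

$$\mathbf c_1(w)=(w,0,1)^T,\quad \mathbf c_2(w)=(0,w,1)^T,\quad \mathbf c_3(w)=(w,1,1)^T,\quad \mathbf c_4(w)=(w,-1,0)^T.$$

Any three of $\mathbf c,\mathbf c_1(0),\mathbf c_3(1),\mathbf c_4(0)$ are independent, and no column is zero. So $A$ is irreducible.

We prove part 2 first. After row operations and column scalings over $F$, we may assume that $A'$ has three rows and agrees with $A$ in the four columns just named. Each $\mathbf c_i(w)$ lies in the span of two of these four. It is not parallel to $\mathbf c$, and for $i=2$ it is not parallel to $\mathbf c_4(0)$. After scaling, the corresponding column of $A'$ is therefore $\mathbf c_i(\phi_i(w))$ for some $\phi_i(w)\in F$. Moreover $\phi_1(0)=\phi_4(0)=0$ and $\phi_3(1)=1$. Now

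$$\det(\mathbf c_3(y),\mathbf c_4(x),\mathbf c_1(z))=z-x-y,\qquad \det(\mathbf c_2(y),\mathbf c_4(x),\mathbf c_1(z))=z-xy.$$

The relations $0+w=w$, $w+0=w$ and $1\cdot w=w$ show in turn that $\phi_3$, $\phi_4$ and $\phi_2$ equal $\phi_1$. This common map $\phi$ fixes $0$ and $1$, and it preserves every relation $x+y=z$ or $xy=z$ within $\Omega$.

Thus $\phi$ takes each $\Phi$ to a skew-symmetric matrix with row sums $\phi(u_a)$, and so $\sum_a\phi(u_a)=0$. It follows that $x_i=\sum_a\phi(r_{ia})$ solves $\mathcal S$. Each $x_i$ is a fixed rational function of $O(1)$ entries of $A'$, which gives the bit bound.

For part 1, fix three columns. They involve at most three of the expressions listed in $\Omega$. Say that an entry or partial sum in row $a$ of $\Phi$ *touches* that row and the shares occurring in $u_a$. Any other expression touches the shares occurring in it. In all, at most six shares and three rows are touched.

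For each variable with a touched share, choose an untouched share and keep the other six. For each $\Phi$ with a touched row, choose an untouched index $z$ and keep the entries $\Phi_{ab}$ with $a<b$ and $a,b\ne z$. Let $\eta$ be the vector of the $O(1)$ numbers kept. In a touched row,

$$\Phi_{az}=u_a-\sum_{b\ne z}\Phi_{ab}.$$

So our three expressions are integer polynomials of degree at most 2 in $\eta$, *and $\xi$ does not occur in these polynomials*. The last row of $A$ is constant. Hence the determinant of the three columns is an integer polynomial $p(\eta)$ of degree at most 4.

The six shares kept for a variable and the six originally drawn determine each other by affine maps with integer linear parts. Given all the shares, the same is true of the entries kept and drawn for each $\Phi$. Therefore $\eta$ has density at most 1, supported in a fixed cube.

If $p$ is not the zero polynomial, then it has a coefficient of size at least 1, so its maximum modulus on the cube is at least an absolute constant. For a polynomial of degree at most 4 on a cube of bounded dimension, the set where $|p|\le\epsilon\max|p|$ has relative volume $O(\epsilon^{1/4})$ [4]. Thus $\Pr(|p(\eta)|\le\epsilon)=O(\epsilon^{1/4})$.

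There are $O(N^3)$ triples of columns. So for a small constant $c>0$, with positive probability every such nonzero polynomial has $|p(\eta)|>cN^{-12}$. This event is open, and we fix rational values of the random numbers in it. By Cramer's rule, all tableau entries are then $O(N^{12})$, and (1) gives part 1. ∎

**Corollary 1**

1. *Let $\alpha$ be a real algebraic number whose minimal integer polynomial, with all coefficients listed, has $L$ bits. There is a $3\times O(L)$ matrix over $\mathbb Q(\alpha)$ with $\bar\chi=O(L^{13})$ such that every field containing the entries of a model contains a copy of $\mathbb Q(\alpha)$.*
2. *For every $N$ there is a rational $3\times O(N)$ matrix with $\bar\chi=O(N^{13})$ such that every rational model has bit size $\Omega(2^N)$.*

PROOF. For part 1, replace $\alpha$ by $1/\alpha$ if necessary, so that $|\alpha|\le1$. Divide the polynomial by the least power of 2 exceeding the sum of the absolute values of its coefficients. Evaluating it one binary digit at a time takes $O(L)$ equations, with all intermediate values in $[-1,1]$.

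For part 2, use $x_0=1$, $x_1+x_1=x_0$ and $x_{i+1}=x_i^2$ for $1\le i\le N$. These force $x_{N+1}=2^{-2^N}$. In both cases apply Theorem 1 and Lemma 1. ∎

## 3 Relation to a graph eigenvalue

For the upper bound we replace $\bar\chi$ by a quantity that depends only on the set of bases. Fix a column $e$. Let $G_e$ be the graph on the bases of $A$ that joins $B\ni e$ to each basis $B-e+j$ with $j\notin B$. Given positive weights $w_j$, put the weight $\sqrt{w_j}$ on this edge. Let $\lambda_e(A,w)$ be the largest eigenvalue of the weighted adjacency matrix, and let $\lambda(A)$ be its maximum over $e$ when all weights are 1.

The *dual* of $A$ is a matrix whose rows form a basis of the nullspace of $A$. Its bases are the complements of those of $A$, so it has the same $\lambda$. To *contract* independent columns is to remove them and factor out their span. By passing to subgraphs, we see that $\lambda$ does not increase under

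- contraction,
- deletion of columns that preserves the rank, or
- any change of the columns that preserves the rank and creates no new basis.

**Lemma 2** *For irreducible $A$, $\lambda(A)\le2\bar\chi(A)$.*

PROOF. Let $G$ be the adjacency matrix of $G_e$. Put $x_B=(\det A_B)^2$ and $\rho_B=(G\mathbf x)_B/x_B$. Then $(G^2\mathbf x)_B\le x_B\rho_B\max_{B'}\rho_{B'}$, the maximum being over the neighbors of $B$. It therefore suffices to show that $\rho_B\rho_{B'}\le4\bar\chi(A)^2$ on every edge, say with $e\in B$.

Let $\mathbf h^T$ be row $e$ of the tableau of $B$. By Cramer's rule, $\|\mathbf h\|^2=1+\rho_B$ and $\|A_{B'}^{-1}\mathbf a_e\|^2=\rho_{B'}$.

Let $R_B$ be the $n\times n$ matrix with the tableau of $B$ in the rows indexed by $B$ and zeros elsewhere. The difference $R_B-R_{B'}$ vanishes on the nullspace of $A$ and on the unit vectors indexed by $B-e$. These span $\mathbf h^\perp$, and $h_e=1$. So $R_B-R_{B'}=\mathbf g\mathbf h^T$, where $\mathbf g$ is column $e$ of the difference. Since $\|\mathbf g\|^2=1+\rho_{B'}$, (1) gives

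$$\rho_B\rho_{B'}\le\|R_B-R_{B'}\|^2\le4\bar\chi(A)^2.$$

∎

The next lemma is a weighted matroid form of Huang's inequality between degree and spectral sensitivity [9, 1]. We prove it with an analytic center.

**Lemma 3** *For irreducible $A$ and any column $e$, $\ \lambda_e(A,w)^2\ge\sum_{j\ne e}w_j$. In particular, $n\le\lambda(A)^2+1$.*

PROOF. Let $W=\sum_{j\ne e}w_j$. The hyperplanes $x_j=0$ cut the affine space $\{A\mathbf x=\mathbf 0,\ x_e=1\}$ into cells. The number of bounded cells is Crapo's beta invariant [19], which is positive for a connected matroid [5].

Let $\mathbf g$ maximize $\sum_{j\ne e}w_j\log|x_j|$ on a bounded cell. Put $h_j=w_j/g_j$ for $j\ne e$, and $h_e=-W$. By optimality, $\mathbf h$ is orthogonal to the null vectors of $A$ with $x_e=0$. It is also orthogonal to $\mathbf g$. So it lies in the row space of $A$.

Rescale the columns by nonzero numbers so that $g_j=h_j=\sqrt{w_j}$ for $j\ne e$ and $g_e=-h_e=\sqrt W$. Then make the rows of $A$ orthonormal. Neither step changes $G_e$. Now $\mathbf g-\mathbf h$ is $2\sqrt W$ times the $e$th unit vector. Projecting onto the row space gives $|\mathbf a_j^T\mathbf a_e|=\frac12\sqrt{w_j/W}$ for $j\neq e$.

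By the Cauchy–Binet formula, $(|\det A_B|)_B$ is a unit vector, and

$$\mathbf a_j^T\mathbf a_e=\sum_{|Z|=m-1}\det(A_Z,\mathbf a_e)\det(A_Z,\mathbf a_j).$$

The Rayleigh quotient of that unit vector is therefore at least $2\sum_{j\ne e}\sqrt{w_j}\,|\mathbf a_j^T\mathbf a_e|=\sqrt W$. ∎

## 4 A bound on the number of parameters in $A$

A tableau has $m(n-m)$ nonbasic entries, so Lemma 3 by itself leaves about $\lambda^4$ parameters. In this section we show that $O(\lambda^2\log n)$ suffice. The plan is to remove a constant fraction of the columns at a time, each of them confined by the remaining columns to a subspace of dimension $O(\lambda^2/n)$.

We first find many columns that can be removed. For a basis $B$, let $H_B$ be the bipartite graph on the columns that joins $i\in B$ to $j\notin B$ when tableau entry $(i,j)$ is nonzero. A matrix with $n\ge2$ is irreducible if and only if $H_B$ is connected [14]. Removing a nonbasic vertex deletes a column. Removing a basic vertex contracts a column, which is a deletion in the dual.

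**Lemma 4** *Let $A$ be irreducible with $n\ge4$. Then $A$ or its dual has a set $J$ of columns, $n/64\le|J|\le n/2$, such that deleting any subset of $J$ leaves an irreducible matrix of the same rank.*

PROOF. It suffices to find a basis $B$ and at least $n/32$ vertices of $H_B$ whose removal leaves a connected graph in which each of them has a neighbor. We then take $\lceil n/64\rceil$ of these vertices from one side.

Start with any $B$, and choose a spanning tree of $H_B$ with the largest number $\ell$ of leaves. If $\ell\ge n/32$, take the leaves. Otherwise, note that at least $n-2\ell$ vertices have degree 2 in the tree, and that they form at most $2\ell$ paths. Discard two vertices from each end of each path.

A surviving vertex $v$ has no edge outside the tree. Indeed, such an edge $vw$ would close a cycle $v,u,u',\dots,w$ of length at least 4, where $u$ and $u'$ have degree 2 in the tree. Exchanging $uu'$ for $vw$ would gain two leaves and lose at most one.

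The surviving vertices contain at least $(n-16\ell)/4\ge n/8$ disjoint paths $v_1v_2v_3v_4$. Pivot on the entry $v_2v_3$ of each. This adds the edge $v_1v_4$, interchanges $v_2$ and $v_3$, and changes nothing else in the graph. The vertices $v_2,v_3$ of all these paths now have the required property. ∎

The main step shows that many freely movable columns force $\lambda$ to be large. Given a matrix $Y$ of rank $m$ and subspaces $U_j\subseteq\mathbb R^m$ for $j\in J$, the *generic extension* appends to $Y$ a generic vector from each $U_j$. A set of columns is a basis of the generic extension if and only if it is a basis for some choice of these vectors. The claim at the start of the next proof is essentially Lovász's generic hyperplane argument [12].

**Lemma 5** *Let $Y$ be irreducible of rank $m$, and suppose $\dim U_j\ge s\ge2$ for all $j\in J$. Then the generic extension $M$ satisfies*

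$$\lambda(M)^2\ge s\,(|J|-m).$$

PROOF. Assume $|J|>m$. Fix nonzero $\mathbf b_j\in U_j$. Choose a generic linear functional $y$ and generic $\mathbf u_j\in U_j$, and put

$$\mathbf z_j=\mathbf b_j/y(\mathbf b_j),\qquad \mathbf v_j=\mathbf u_j-y(\mathbf u_j)\mathbf z_j,\qquad U_j^0=U_j\cap\ker y.$$

Let $D$ be the matroid of the vectors $\mathbf v_j\in U_j^0$. It does not change under small perturbations of $y$ and the $\mathbf u_j$.

Let $C$ be a circuit (a minimal dependent set) of $D$, with span $L_C$. We claim that

$$U_j^0\subseteq L_C\quad\text{and}\quad\mathbf z_j-\mathbf z_k\in L_C\qquad\text{for all }j,k\in C. \tag{8}$$

Perturbing $\mathbf u_j$ moves $\mathbf v_j$ over an open subset of $U_j^0$, while $\mathbf v_j$ stays in the span of the rest of $C$. This proves the first statement. It also shows that $|C|\ge s$.

For the second statement, write $\sum_{i\in C}c_i\mathbf v_i=\mathbf 0$, with nonzero coefficients depending smoothly on $y$. Differentiating in a direction $\dot y$ gives $\sum c_i\dot{\mathbf v}_i\in L_C$. Since $\dot{\mathbf v}_i\in U_i$ and $y(\dot{\mathbf v}_i)=-\dot y(\mathbf v_i)$, we have $\dot{\mathbf v}_i\equiv-\dot y(\mathbf v_i)\mathbf z_i$ modulo $U_i^0$. Hence

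$$\sum_{i\in C}c_i\,\dot y(\mathbf v_i)\,\mathbf z_i\in L_C.$$

Because $C$ is a circuit, the numbers $c_i\dot y(\mathbf v_i)$ can be any numbers with sum zero. This proves the claim.

Let $P$ range over the connected components of $D$ that contain a circuit. Put $\nu_P=|P|-\operatorname{rank}P$, so that $\sum_P\nu_P\ge|J|-m$. The spans of these components form a direct sum $L\subseteq\ker y$. Any two elements of $P$ lie in a common circuit. So by the claim, all $\mathbf z_j$ with $j\in P$ have the same image $\mathbf z_P$ in $\mathbb R^m/L$. This image is nonzero because $y(\mathbf z_j)=1$.

Let $\bar Y$ consist of the images of the columns of $Y$, together with the vectors $\mathbf z_P$. For each split of the columns of $Y$, the two spans share a nonzero vector. The generic functional $y$ does not vanish on that vector, so it remains nonzero modulo $L$. Thus the image of $Y$ is irreducible. It spans the quotient, so $\bar Y$ is irreducible too.

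Let $\Gamma_P$ be the bipartite inclusion graph whose left vertices are the bases $I$ of $P$ in $D$, and whose right vertices are the sets $I+j$ with $j\in P\setminus I$. Every left vertex has degree $\nu_P$. The degree of a right vertex is the size of its unique circuit, which is at least $s$. Let $\alpha_P$ and $\beta_P$ be the reciprocal square roots of the numbers of left and right vertices. Then

$$\alpha_P\,\beta_P\,|E(\Gamma_P)|\ge\sqrt{s\nu_P}.$$

We *expand* a basis $\bar B$ of $\bar Y$ as follows. Keep its columns from $Y$. For each $P$, add a right vertex of $\Gamma_P$ if $\mathbf z_P\in\bar B$, and a left vertex otherwise. Every expansion is a basis of $M$. To see this, choose the vector $\mathbf v_i$ for each $i\in I$, and the vector $\mathbf z_j$ for the extra element $j$ of a right vertex. The $\mathbf v_i$ form a basis of $L$, and the other vectors form a basis modulo $L$. Different choices give different bases of $M$.

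Fix a column $e$ of $Y$. Give weight $s\nu_P$ to $\mathbf z_P$ and weight 1 to the other columns of $\bar Y$. Let $\mathbf x$ be a nonnegative unit eigenvector for $\lambda_e(\bar Y,w)$. Assign to each expansion of $\bar B$ the value $x_{\bar B}$, multiplied by $\alpha_P$ for each left vertex used and by $\beta_P$ for each right vertex used. This defines a unit vector on the bases of $M$.

Consider an edge $\bar B\bar B'$ that exchanges $e$ with a column of $Y$. It expands to edges of $G_e(M)$ on which the products of the end values sum to $x_{\bar B}x_{\bar B'}$. For an edge that exchanges $e$ with $\mathbf z_P$, the corresponding sum is $\alpha_P\beta_P|E(\Gamma_P)|\,x_{\bar B}x_{\bar B'}\ge\sqrt{s\nu_P}\,x_{\bar B}x_{\bar B'}$. So $\lambda(M)\ge\lambda_e(\bar Y,w)$, and Lemma 3 gives $\lambda(M)^2\ge s\sum_P\nu_P$. ∎

For a column $j$ of an irreducible matrix $A$, let $V_j(A)$ be the intersection of the spans of all sets of other columns whose span contains $\mathbf a_j$. Its dimension is closely related to Duke's freedom of a matroid element [7].

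If any number of columns $\mathbf a_j$ are replaced by vectors in $V_j(A)$, then every circuit stays inside its old span and remains dependent. So no new basis appears.

**Lemma 6** *There is an absolute constant $C_0$ with the following property. Let $A$ be irreducible, and let $J$ be a set of at least $n/256$ columns whose deletion leaves an irreducible matrix $Y$ of the same rank. If $\dim V_j(A)\ge s$ for all $j\in J$, then $sn\le C_0\lambda(A)^2$.*

PROOF. By Lemma 3 we may assume that $s$ exceeds a large constant. Put $U_j=V_j(A)$. By the observation above, the generic extension of $Y$ has $\lambda\le\lambda(A)$.

To use Lemma 5 we must make the rank of $Y$ small compared with $|J|$. We do this in $T$ steps, where $T$ is a constant with $(127/128)^T\le1/1024$.

Suppose that at the start of a step all the $U_j$ have dimension at least $s'\ge4$. Then $Y$ has at least four columns, and Lemma 4 provides a set $X$. If $X$ can be deleted from $Y$, delete it.

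Otherwise $X$ lies in a basis of $Y$, and any subset of $X$ can be contracted. In the coordinates of this basis, contraction erases coordinates. Color the coordinates independently and uniformly with two colors. Each $U_j$ projects onto some set of $\dim U_j$ coordinates. By Hoeffding's inequality, except with probability $2e^{-s'/8}$, each color occurs on at least a quarter of them.

Fix a coloring for which at most this fraction of the $U_j$ fail, and remove the failing indices from $J$. Contract the larger color class of $X$, and replace the remaining $U_j$ by their images. These have dimension at least $s'/4$.

Each step keeps $Y$ irreducible and removes at least $1/128$ of its columns. It does not increase $\lambda$ of the generic extension. Since $s$ is large, after $T$ steps we still have $|J|\ge n/512$ and $\dim U_j\ge4^{-T}s\ge4$. The rank of $Y$ is now at most $n/1024$. Lemma 5 gives $\lambda(A)^2\ge4^{-T}sn/1024$. ∎

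**Lemma 7** *Let $A$ be irreducible with $n\ge4$. Then $A$ or its dual has a set $X$ of at least $n/256$ columns such that*

1. *deleting $X$ leaves an irreducible matrix $A'$ of the same rank;*
2. *each column in $X$ lies in a subspace of dimension at most $3C_0\lambda(A)^2/n$ that is an intersection of spans of sets of columns of $A'$.*

PROOF. Take $J$ from Lemma 4, passing to the dual if necessary. Let $Y$ consist of the other columns, and put $s=3C_0\lambda(A)^2/n$.

Let $R\subseteq J$ have $\lceil|J|/2\rceil$ elements. The matrix $(Y,R)$ is irreducible and has between $n/2$ and $n$ columns. By Lemma 6, fewer than half of the $j\in R$ have $\dim V_j(Y,R)\ge s$.

Write $R=R'+j$ and average over $R'$. We obtain a set $R'$ such that $\dim V_j(Y,R'+j)<s$ for at least half of the $j\in J\setminus R'$. Let $X$ consist of these $j$. Then $|X|\ge|J|/4\ge n/256$, and $A'$ contains $(Y,R')$. ∎

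Removing many columns at once is what keeps the degrees small in the next theorem.

**Theorem 2** *Let $A$ be irreducible. For some $k=O(\lambda(A)^2\log n)$ there are an $m\times n$ matrix $A(\mathbf t)$ and a point $\mathbf t^0\in\mathbb R^k$ such that*

1. *the entries of $A(\mathbf t)$ are polynomials in $\mathbb Z[t_1,\dots,t_k]$ of degree $n^{O(\log n)}$;*
2. *$A(\mathbf t^0)$ has the same nullspace as $A$.*

PROOF. Apply Lemma 7 repeatedly until at most three columns remain. This takes $O(\log n)$ rounds, and $\lambda$ never increases. Represent the last matrix by making each entry a variable. We now undo the rounds.

We use one operation. Suppose a polynomial matrix has at most $n$ columns and degree at most $\delta$. Choose a largest square submatrix that is nonsingular at $\mathbf t^0$. Cramer's rule then gives polynomial vectors of degree at most $n\delta$ whose values at $\mathbf t^0$ form a basis of the nullspace of the matrix at $\mathbf t^0$.

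One use of this operation passes to the dual. Two uses give a basis for an intersection of spans of columns: first find the orthogonal complement of each span, and then the common nullspace of these complements.

Suppose the matrix $A'$ of Lemma 7 has been represented, up to row operations, by $A'(\mathbf t^0)$. Restore each column of $X$ as a combination of the basis vectors of its subspace, with new variables as coefficients. Extend $\mathbf t^0$ by the correct values of these coefficients.

By part 2 of Lemma 7, a round adds at most $3C_0\lambda(A)^2$ variables. It multiplies the degree by $n^{O(1)}$. ∎

## 5 Bounds on $d(K)$ for polyhedra with real data

We need the following fact [3, Chapter 12]. Suppose the real zero set of a rational polynomial of degree $\delta\ge2$ in $k$ variables is nonempty and bounded. Then it contains a point whose coordinates generate a number field of degree $\delta^{O(k)}$.

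**Theorem 3** *Let $A$ be irreducible with $\bar\chi(A)\le K$, where $K\ge2$. Then*

1. *each tableau of $A$ has at most $O(K^2\log K)$ algebraically independent entries;*
2. *$A$ has a model $A'$ over a real number field of degree $\exp(O(K^2\log^3K))$. The maximal minors of $A'$ have the same signs as those of $A$, and $\bar\chi(A')$ can be taken arbitrarily close to $\bar\chi(A)$.*

PROOF. Lemmas 2 and 3 give $\lambda(A)\le2K$ and $n=O(K^2)$. So $k=O(K^2\log K)$ in Theorem 2. The tableaux of $A$ are those of $A(\mathbf t^0)$, and their entries lie in $\mathbb Q(\mathbf t^0)$. This proves part 1.

For part 2, let $p_1,p_2,\dots$ be the maximal minors of $A(\mathbf t)$ that vanish at $\mathbf t^0$. Choose a small closed ball containing $\mathbf t^0$, with rational center $\mathbf q$ and rational radius $\rho$, on which the other maximal minors do not vanish. The equation

$$\sum_ip_i(\mathbf t)^2+\bigl(\rho^2-\|\mathbf t-\mathbf q\|^2-u^2\bigr)^2=0$$

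in $(\mathbf t,u)$ has degree $n^{O(\log n)}$, and its real zero set is nonempty and bounded. It therefore has a solution over a field of degree $\exp(O(k\log^2n))$. Let $A'=A(\mathbf t)$ for this solution.

After negating a row if necessary, the maximal minors of $A'$ and $A$ have the same signs. By Cramer's rule, their null vectors of minimal support have the same sign patterns. Hence $\mathcal P(A')$ and $\mathcal P(A)$ have the same vertex supports, and so the same supports. The two matrices have the same bases, so (1) shows that $\bar\chi(A')\to\bar\chi(A)$ as the ball shrinks. ∎

Part 1 is sharp up to the logarithm. A single row of $n$ algebraically independent numbers from $[1,2]$ has $\bar\chi\le2\sqrt n$, and its tableaux have $n-1$ algebraically independent entries. We now show that part 2 is also sharp up to logarithms in the exponent.

**Theorem 4** *For every $\ell\ge2$ there is an irreducible matrix $A$ with*

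$$\bar\chi(A)\le\sqrt\ell\,(\log 2\ell)^{O(1)}\qquad\text{and}\qquad\deg(A)\ge2^\ell.$$

PROOF. Let $p_1,\dots,p_\ell$ be the first $\ell$ primes. Apply Theorem 1 to the system for $\sqrt{p_i}$ given in the proof of Corollary 1. This yields a three-row matrix $A_i$ with $O(\log\ell)$ columns and $\bar\chi(A_i)\le K_0=O(\log^{13}\ell)$. Any real field containing the entries of a matrix equivalent to $A_i$ contains $\sqrt{p_i}$.

Place these matrices side by side, letting them share their first row and giving each two rows of its own. The result $\hat A$ has $2\ell+1$ rows and $n=O(\ell\log\ell)$ columns. It is irreducible, because each $A_i$ is irreducible and all of them contain the same column $\mathbf c$.

A basis of $\hat A$ has three columns from one block, say $A_h$, and two from each other block. Those two, together with $\mathbf c$, form a basis of their block. To express a column of such a block in the basis of $\hat A$, first express it through the two columns and $\mathbf c$. Then express $\mathbf c$ through the three columns of $A_h$.

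So every tableau column has at most five nonzero entries, each of size at most $K_0^2$. Hence $\bar\chi(\hat A)\le K_0^2\sqrt{5n}$.

Let $A=(\hat A,-\hat A)$. By Lemma 1, a field containing the entries of a model of $A$ contains $\sqrt{p_1},\dots,\sqrt{p_\ell}$. Its degree is at least $2^\ell$. ∎

Theorems 3 and 4 together prove (2).

## 6 Remarks

The bound $\log\bar\chi(A)=O(L)$ thus has no converse in terms of rational models. For irreducible matrices, what survives is $\log\log d(K)=(2+o(1))\log K$. We have not determined the correct powers of $\log K$ in (2).

Irreducibility cannot be dropped from Theorem 3. The block diagonal sum of the matrices $(A_i,-A_i)$ from Theorem 4 has $\bar\chi=O(\log^{13}\ell)$, and it still requires degree $2^\ell$. For a reducible matrix, Theorem 3 applies to each irreducible block separately.

The upper bounds use $\bar\chi$ only through $\lambda$. They therefore also hold when $K$ bounds the condition number of some positive column rescaling of $A$. Moreover, if the largest circuits of an irreducible $A$ and of its dual have $c$ and $c^*$ elements, then the vertex degrees of $G_e$ give $\lambda(A)^2\le(c-1)(c^*-1)$. Lemos and Oxley [11] proved that a connected matroid has at most $cc^*/2$ elements. Theorem 2 shows that, up to a logarithmic factor, $cc^*$ also bounds the number of real parameters in any of its real realizations.

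Finally, let $\kappa(A)$ be the largest absolute value of a tableau entry, which is the circuit imbalance studied in [6]. Irreducible matrices with bounded $\kappa$ can be arbitrarily large, as network matrices show. We do not know whether $\deg(A)$ is bounded by a function of $\kappa(A)$ alone. The matrices in Theorem 4 have $\kappa\le K_0^2$, so such a function would be at least doubly exponential in a power of $\kappa$.
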